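# Multi-Stage "Noisier" Noise Contrastive Estimation Is Exponentially Far from Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise Contrastive Estimation (NCE) breaks down when data and noise are far apart. Two remedies for this *density chasm* are in use, sometimes together. One raises the noise magnitude $M$, which drives the objective toward maximum likelihood. The other splits the density ratio into stages along a Gaussian noising path. We determine what the combination guarantees.

Our data are a signal of norm at most $R$ plus standard Gaussian noise, so the chasm is at most $R^2/2$ nats wide. We ask how small the excess loss must be before it identifies the data distribution. With one stage and $M=\infty$, a constant suffices. We prove that in high dimension, a single intermediate level bounded away from the endpoints changes the answer to $e^{-\Theta(R^2)}$. This holds for every $M\le\infty$, however many further levels are added, and it is also the answer for vanilla NCE. The failure occurs in normalized, correctly specified models. On a one-parameter family, every schedule and every magnitude is exponentially less efficient than maximum likelihood. The proof uses spiked complex matrices to build a concentrated prior whose posterior is that of a scale-invariant prior.

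## 1 Introduction

NCE learns a density by classifying data against noise (Gutmann & Hyvärinen, 2012). When the two distributions barely overlap, an almost perfect classifier need not carry an accurate density ratio. Rhodes et al. (2020) named this the density chasm. They proposed to cross it through a chain of overlapping intermediate distributions, learning one ratio per stage.

P. Yu et al. (2026) take a different route. They multiply the weight of the noise by a virtual magnitude $M$ and show that the gradient tends to that of Maximum Likelihood Estimation (MLE) as $M\to\infty$. Since a large $M$ inflates the variance, they combine it with multi-stage estimation along the variance-preserving Gaussian path. Each stage is then nearly a likelihood problem between two nearby distributions.

Is the combination still almost maximum likelihood? Denoising objectives on the same path do bound the likelihood (Song et al., 2021) and have polynomial guarantees for very general data (Chen et al., 2023). We show that the multi-stage contrastive objective behaves very differently. In the worst case, staging leaves the exponential cost of the chasm in place, and it removes the benefit of a large magnitude.

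| | $M\le e^{cR^2}$ | $8e^{R^2}\le M\le\infty$ |
|---|---|---|
| One stage | $e^{-\Theta(R^2)}$ | at least $1/256$ |
| Any schedule with a level in $[\eta,1-\eta]$ | $e^{-\Theta(R^2)}$ | $e^{-\Theta(R^2)}$ |

*Table 1: The excess loss below which the data distribution is identified, for fixed $\eta$, large $R$ and dimension $d\ge R^4$.*

Our **contributions** are the following. i) We determine the accuracy that multi-stage estimation requires, up to constants in the exponent and uniformly in the magnitude and the number of stages (Theorem 3.1). ii) We give a correctly specified family on which the objective and its gradient are exponentially flat (Theorem 3.2), and we prove an exponential lower bound on the asymptotic variance (Theorem 3.3). iii) We show that a stretched-exponential obstruction holds on all isotropic Gaussian paths at once (Theorem 3.4). Related work is discussed in Appendix A.

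## 2 Background

**"Noisier" NCE.** Let $q_+$ and $q_-$ be the densities of the positive and negative samples. For a ratio model $r>0$ and $M\ge1$, set

$$
\mathcal L_M(r)=\mathbb E_{q_+}\log\frac{Mr}{M+r}+M\,\mathbb E_{q_-}\log\frac{M}{M+r}.
$$

This is the objective of P. Yu et al. plus the constant $\log M$. Its limit $\mathcal L_\infty(r)=\mathbb E_{q_+}\log r-\mathbb E_{q_-}r$ is the objective of Nguyen et al. (2010). The maximizer is $r^*=q_+/q_-$, and the *excess loss* is $\varepsilon_M(r)=\mathcal L_M(r^*)-\mathcal L_M(r)$. At $M=\infty$ it equals $\mathrm{KL}(q_+\|rq_-)$, extended in the usual way to unnormalized measures.

**Data.** Let $\mathcal Q(d,R)$ be the set of laws of $X=S+Z$ on $\mathbb R^d$, where $\|S\|\le R$ and $Z\sim q_0=\mathcal N(0,I)$ is independent of $S$. By convexity, $\mathrm{KL}(q\|q_0)\le R^2/2$ on this class.

**Multi-stage estimation.** For a level $t\in[0,1]$, let $q_t$ be the law of $tX+\sqrt{1-t^2}\,Z'$, where $Z'$ is fresh noise. Equivalently, $q_t$ is the law of $tS+Z$. A *schedule* is a sequence $0=t_0<\dots<t_J=1$. Stage $j$ fits $r_j$ with $q_+=q_{t_j}$ and $q_-=q_{t_{j-1}}$, and has excess loss $\varepsilon_j$. The total excess loss of $\mathbf r=(r_1,\dots,r_J)$ is

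$$
\mathcal E_M(\mathbf r;q)=\sum_{j=1}^J\frac{\varepsilon_j}{t_j-t_{j-1}}.
$$

The weights keep the loss from shrinking merely because the stages are short. With this scaling, its continuous limit is time score matching (Choi et al., 2022; OuYang et al., 2026).

## 3 Multi-Stage "Noisier" Noise Contrastive Estimation

### 3.1 Joint Effect of Magnitude and Stages

For given $d$, $R$, $M$ and a schedule, define the *critical accuracy*

$$
\varepsilon^\star=\inf\Big\{\max\big(\mathcal E_M(\mathbf r;q),\mathcal E_M(\mathbf r;q')\big):\ \mathbf r,\quad q,q'\in\mathcal Q(d,R),\quad \mathrm{TV}(q,q')\ge\tfrac12\Big\}.
$$

Ratios with excess loss below $\varepsilon^\star$ determine the data distribution to within total variation $1/2$. Above $\varepsilon^\star$, one set of ratios fits two distant distributions. Any procedure that sees only those ratios then errs by at least $1/4$ on one of them, whatever its running time.

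Fix $\eta\in(0,1/4]$ and put

$$
\kappa=\min\{d,\ R^2,\ (dR^2)^{1/3}\}.
$$

The positive constants $c$ and $\kappa_0$ below depend only on $\eta$. We use the condition

$$
\text{the schedule has a level in }[\eta,1-\eta],\quad\text{or}\quad M\le e^{c\kappa}. \tag{A}
$$

**Theorem 3.1 (Critical accuracy).**

1. For every schedule and every $M\in[1,\infty]$, $\ \varepsilon^\star\ge e^{-4R^2}/96$.
2. For one stage and $8e^{R^2}\le M\le\infty$, $\ \varepsilon^\star\ge1/256$.
3. If $\kappa\ge\kappa_0$ and (A) holds, then $\varepsilon^\star\le e^{-c\kappa}$.

In particular, under (A), $\varepsilon^\star=e^{-\Theta(R^2)}$ for large $R$ and $d\ge R^4$.

**Remark.** Parts 1 and 2 are elementary, and part 3 is the main result. It also gives $\varepsilon^\star\le e^{-cd}$ when $R\ge d$. For $R=\sqrt d$ it gives $\varepsilon^\star\le e^{-cd^{2/3}}$, and there our bounds do not match.

### 3.2 Loss of Gradient Alignment

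Part 3 follows from a stronger statement. Given distributions $q^1,\dots,q^L$, consider the model

$$
q^\theta=\sum_{\omega=1}^L\theta_\omega q^\omega,\qquad \theta\in\Theta=\Big\{\theta:\ \textstyle\sum_\omega\theta_\omega=1,\ \theta_\omega\ge L^{-2}\Big\},
$$

with its exact stage ratios $r_j^\theta=q^\theta_{t_j}/q^\theta_{t_{j-1}}$. Let $\widehat{\mathcal L}_{M,j}(\theta)$ be the objective of stage $j$ with expectations replaced by averages over any numbers of samples.

**Theorem 3.2 (A flat family).** Let $\kappa\ge\kappa_0$. There are $L\ge e^{c\kappa}$ distributions $q^\omega\in\mathcal Q(d,R)$ and disjoint sets $B_\omega$ with $q^\omega(B_\omega)\ge1-1/L$ that have the following property. For every schedule and $M$ satisfying (A), and data drawn from any $q^{\theta^*}$ with $\theta^*\in\Theta$,

$$
\sup_{\theta\in\Theta}\mathcal E_M(\mathbf r^\theta;q^{\theta^*})\le e^{-c\kappa},\qquad
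\max_j\ \mathbb E\sup_{\theta\in\Theta}\big\|\nabla_\theta\widehat{\mathcal L}_{M,j}(\theta)\big\|_1\le e^{-c\kappa}.
$$

**Remark.** One sample reveals its label $\omega$ with high probability. The family therefore encodes an essentially arbitrary distribution on $\Omega(\kappa)$-bit strings, and the objective is almost independent of it.

Let $\theta$ and $\theta^*$ put weight at least $1-1/L$ on two different labels. Then $\mathrm{TV}(q^{\theta^*},q^\theta)\ge1-4/L$ and $\mathrm{KL}(q^{\theta^*}\|q^\theta)=\Omega(\kappa)$. Yet at $M=\infty$ the stagewise KL divergences sum to at most $e^{-c\kappa}$. A sum of this kind appears in the variational objective of P. Yu et al. It does not bound the KL divergence to the product model.

### 3.3 Error Analysis

A flat objective could still have a well-placed maximizer. We rule this out in the asymptotic sense usual for NCE.

Let $\theta$ be scalar. Give stage $j$ a weight $\beta_j>0$, together with $k_j^+\ge1$ positive and $k_j^-\ge1$ negative samples. All samples are independent, and $k$ is their total number. The asymptotic variance of the estimator is the sandwich expression

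$$
\mathsf V=\frac{\mathrm{Var}\big(\sum_j\beta_j\,\partial_\theta\widehat{\mathcal L}_{M,j}\big)}{\big(\mathbb E\sum_j\beta_j\,\partial_\theta^2\widehat{\mathcal L}_{M,j}\big)^2},
$$

evaluated at the true parameter.

**Theorem 3.3 (Exponential inefficiency).** Let $\kappa\ge\kappa_0$. There is a family $\theta q^1+(1-\theta)q^2$ in $\mathcal Q(d,R)$ whose Fisher information at $\theta=1/2$ is at least $1$, and for which $\mathsf V\ge e^{c\kappa}/k$ at that point. The bound holds for every schedule, every $M\in[1,\infty]$, all weights and all allocations of the samples.

**Remark.** MLE from $k$ data points has asymptotic variance at most $1/k$ on this family. Theorem 3.3 does not need (A). It covers a single stage with unlimited virtual magnitude, and also the use of additional real negatives.

### 3.4 Other Noising Paths

A variant of the construction covers variance-exploding and linear interpolation paths as well.

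**Theorem 3.4 (All isotropic paths).** There is an absolute $c>0$ such that, for large $d$, there are $L\ge e^{cd^{1/3}}$ distributions $q^\omega$ on $\mathbb R^d$ with the following properties. They are Gaussian-smoothed, have second moments $O(d^{4/3})$, and are separated as in Theorem 3.2.

Take any two nonzero pairs $(\alpha_\pm,\sigma_\pm)\in[0,\infty)^2$. Let $q_\pm$ be the law of $\alpha_\pm X+\sigma_\pm Z'$ for $X\sim q^{\theta^*}$, and let $r^\theta$ be the corresponding ratio for $q^\theta$. Then $\varepsilon_M(r^\theta)\le e^{-cd^{1/3}}$ for all $\theta,\theta^*\in\Theta$ and $M\le e^{cd^{1/3}}$.

## 4 The Hard Instance

Let $\bar q=\frac1L\sum_\omega q^\omega$. The posterior of a uniform label at level $t$ is

$$
g_t(x)=\Big(\frac{q_t^\omega(x)}{L\,\bar q_t(x)}\Big)_{\omega\le L}.
$$

Since $q^\theta_t=L\langle\theta,g_t\rangle\bar q_t$, the ratios depend on $\theta$ only through changes of $g_t$ with $t$. Call a pair of levels $t'<t$ a *jump* if $t'<\eta$ and $t>1-\eta$. A schedule with a level in $[\eta,1-\eta]$ has no stage that is a jump.

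**Proposition 4.1 (A posterior that ignores the level).** There are $c_1,C_1,n_0>0$, depending only on $\eta$, with the following property. Let $m,N\ge1$ be integers with $n=mN\ge n_0$. Put $\delta=e^{-c_1n}$ and let $2\le L\le1/\delta$. Then there are $q^1,\dots,q^L\in\mathcal Q(9mn,\,C_1\sqrt{Nn})$ such that:

- (a) $q^\omega(B_\omega)\ge1-\delta$ for some disjoint sets $B_\omega$;
- (b) $\mathbb E_{\bar q_t}\|g_t-g_{t'}\|_1^2\le\delta\,(t-t')^2$ whenever $t'<t$ is not a jump;
- (c) $\int\min(\bar q_t,\bar q_{t'})\le\delta$ for every jump, and $\mathrm{TV}(\bar q_t,\bar q_{t'})\ge\eta(t-t')/16$ for all $t'<t$.

*Sketch of Proof.* The label selects a codebook, and a codeword is multiplied by a random scale $s$. At level $t$ its amplitude is $a=ts$. The label is decodable above a threshold amplitude and invisible below it.

If $s$ had an improper power-law prior, the prior of $a$ would be the same at every level, up to a constant. So would the posterior of the label. But $s$ must also concentrate near $1$, or the label would not disappear at low levels.

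We obtain both properties by appending matrices $\vartheta uu^*$, with $u$ a random unit vector in $\mathbb C^{m+1}$. Up to an exponentially small error, integrating out $u$ leaves a Gaussian likelihood in $\vartheta$ times $\vartheta^{-m}$. With $N$ pairs of spikes proportional to $s\pm\frac12$, the likelihood contains the factor $(s^2-\frac14)^{-n}$. We put the reciprocal factor in the prior. It makes the prior concentrate and cancels from the posterior. The full proof is in Appendix B.3.

## 5 Conclusion

A large noise magnitude turns each stage into a likelihood problem, but the stages together can be exponentially far from maximum likelihood. In high dimension, the worst-case accuracy they require has the same exponential order as for vanilla NCE.

These are worst-case results with unoptimized constants, and they do not contradict gains observed on particular datasets. They also do not apply to objectives that include a denoising term. The exact exponent when $R^2\asymp d$ remains open: it lies between $d^{2/3}$ and $d$.

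## A Related Work

**The chasm and annealing.** Liu et al. (2022) and Lee et al. (2023) prove exponential optimization and statistical costs for single-stage NCE. Chehab et al. (2023) show that annealing reduces an exponential asymptotic error to a polynomial one when the unknown is a normalizing constant. Theorem 3.3 shows that the variance-preserving path offers no such reduction for general parameters.

**Failure modes of multi-stage estimation.** Srivastava et al. (2023), Yadin et al. (2024) and H. Yu et al. (2026) observe that the product of learned ratios evaluates each factor away from its training distribution. Accordingly, the error bound of H. Yu et al. (2025) measures every time score under the clean data. These observations concern one way of using the ratios, whereas Theorem 3.1 concerns every way.

The closest observation is due to OuYang et al. (2026): multiplying all levels by a common function of $x$ leaves the classifier unchanged. The modified densities need not form the noising path of any distribution. Proposition 4.1 realizes this ambiguity, to exponential accuracy, among true noising paths.

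**Tools.** Lemma B.3 combines random coding (Shannon, 1957) with soft covering (Han & Verdú, 1993). Random codebooks also underlie the diffusion lower bounds of Xun & Price (2026). Lemma B.4 is the rank-one case of the Harish-Chandra–Itzykson–Zuber integral (Itzykson & Zuber, 1980). Posteriors that lose their dependence on a scale under an improper prior are familiar from the marginalization paradoxes of Dawid et al. (1973).

## B Detailed Derivations and Proofs

A quantity is *negligible* if it is at most $e^{-c'n}$ for large $n$, where $c'>0$ and the threshold on $n$ depend only on $\eta$. A negligible quantity times a polynomial in $n$ is negligible.

### B.1 Curvature and Change of Measure

**Lemma B.1.** Let $D=\log(r/r^*)$ and $h=\big(1/q_++1/(Mq_-)\big)^{-1}$. For $M\in[1,\infty]$,

$$
\frac13\int h\min(1,D^2)\ \le\ \varepsilon_M(r)\ \le\ \frac12\int h\,e^{|D|}D^2, \tag{1}
$$

$$
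\varepsilon_M(r)\ \ge\ \frac14\int_{\{r^*\le M\}}q_-\Big(\sqrt{\min(r,M)}-\sqrt{r^*}\Big)^2. \tag{2}
$$

*Proof.* As a function of $f=\log r(x)$, the integrand of $\mathcal L_M$ is

$$
\ell(f)=q_+f-(q_++Mq_-)\log(1+e^f/M),\qquad -\ell''(f)=(q_++Mq_-)\frac{Me^f}{(M+e^f)^2},
$$

with the obvious limits at $M=\infty$. It is maximal at $f^*=\log r^*$, where $-\ell''=h$. Also $\log(-\ell'')$ is 1-Lipschitz. Integrating twice places $\ell(f^*)-\ell(f)$ between $h(e^{-|D|}+|D|-1)$ and $h(e^{|D|}-|D|-1)$. This gives (1).

Where $r^*\le M$, replacing $r$ by $\min(r,M)$ does not increase the gap. For $e^f\le M$ we have $-\ell''\ge q_-e^f/4$. So for $r,r^*\le M$ the gap is at least $\frac14q_-\big(r-r^*-r^*\log(r/r^*)\big)$. The inequality $\log z\le2(\sqrt z-1)$ now gives (2). ∎

**Lemma B.2.** Let $p,p'$ be the laws of $U+Z$ and $U'+Z$. If $U$ and $U'$ can be coupled with $\|U-U'\|\le b$, then $\int p^2/p'\le e^{b^2}$.

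*Proof.* For fixed $U,U'$ the integral is $e^{\|U-U'\|^2}$. The map $(p,p')\mapsto p^2/p'$ is jointly convex. ∎

### B.2 Codes and a Spherical Integral

For a list $\mathcal C_\omega$ of words in $\{\pm1\}^n$, let $\nu_a^\omega$ be the law of $y=aw+Z$ with $w$ uniform in the list. The index $\circ$ denotes the whole cube. Then $\nu_a^\omega(y)/\nu_a^\circ(y)=\Lambda_\omega(ay)$, where

$$
\Lambda_\omega(z)=\frac1{|\mathcal C_\omega|}\sum_{w\in\mathcal C_\omega}\prod_i(1+w_i\tanh z_i).
$$

Let $\Phi_\omega(z)$ be the average of $|\Lambda_\omega-1|$ over all $2^n$ sign changes of $z$. Then $\Phi_\omega\le2$. As a function of each $\tanh z_i$ it is even and convex, so it is nondecreasing in each $|z_i|$.

**Lemma B.3.** For $0<a_0<a_1$ there is $c'>0$ such that, for large $n$ and $L\le e^{c'n}$, there are lists $\mathcal C_1,\dots,\mathcal C_L$ with the following properties for each $\omega$.

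1. For $a\ge a_1$, with probability at least $1-e^{-c'n}$, the transmitted word $w\in\mathcal C_\omega$ has a strictly larger inner product with $y$ than every word of the other lists.
2. For $0\le a\le a_0$, $\ \|\nu_a^\omega-\nu_a^\circ\|_1\le\mathbb E_{\nu_a^\circ}\Phi_\omega(a_0y)\le e^{-c'n}$.

*Proof.* It suffices to treat $a=a_1$ in part 1, because $\langle w-w',aw+Z\rangle$ is nondecreasing in $a$.

The first inequality of part 2 follows from $\|\nu_a^\omega-\nu_a^\circ\|_1=\mathbb E_{\nu_a^\circ}\Phi_\omega(ay)$ and the monotonicity of $\Phi_\omega$. Under $\nu_a^\circ$ the $|y_i|$ are independent and stochastically increasing in $a$. So for the second inequality it suffices to bound $\|\nu_{a_0}^\omega-\nu_{a_0}^\circ\|_1$.

Let $\imath_a(w,y)=\sum_i\big(aw_iy_i-\log\cosh(ay_i)\big)$. For uniform $w$ and $y=aw+Z$, this is a sum of i.i.d. terms with finite exponential moments. Their mean is the mutual information $\mathsf I(a)$ of the binary Gaussian channel. It is strictly increasing, since its derivative is $a$ times the minimum mean-square error (Guo et al., 2005).

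Put $\Delta=(\mathsf I(a_1)-\mathsf I(a_0))/5$ and $\gamma_k=n(\mathsf I(a_0)+k\Delta)$. Fill each list with $T=\lceil e^{\gamma_2}\rceil$ independent uniform words.

A word $w'$ independent of $y$ has $\mathbb E e^{\imath_a(w',y)}=1$. By Markov's inequality, the expected error probability in part 1 is at most

$$
\mathbb P(\imath_{a_1}\le\gamma_4)+LTe^{-\gamma_4}.
$$

For fixed $y$, $\Lambda_\omega(a_0y)$ is an average of $T$ independent copies of $e^{\imath_{a_0}}$. Split each copy according to whether $\imath_{a_0}>\gamma_1$. Bounding the large part by its mean and the small part by its variance gives

$$
\mathbb E\|\nu_{a_0}^\omega-\nu_{a_0}^\circ\|_1\le2\,\mathbb P(\imath_{a_0}>\gamma_1)+\sqrt{e^{\gamma_1}/T}.
$$

For $L\le e^{n\Delta}$, Chernoff's bound makes both displays exponentially small. For small $c'$, their sum over all labels is at most $e^{-c'n}$. Some realization of the lists does at least as well. ∎

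**Lemma B.4.** Let $Y$ be Hermitian of size $m+1$, where $m\le n$. Let its top eigenvalue be $\lambda$, and let the others be $\lambda-\gamma_k$ with $\gamma_k\ge\sqrt n$. If $u$ is uniform on the unit sphere of $\mathbb C^{m+1}$ and $\vartheta\ge4\sqrt n$, then

$$
\mathbb E\,e^{\vartheta u^*Yu}=\frac{m!\,e^{\vartheta\lambda}}{\vartheta^m\prod_k\gamma_k}\;p,\qquad 1-e^{-n}\le p\le1 .
$$

*Proof.* In an eigenbasis, $(|u_k|^2)$ is uniform on the simplex. So the expectation is

$$
m!\,e^{\vartheta\lambda}\int_{z\ge0,\ \sum_kz_k\le1}e^{-\vartheta\sum_k\gamma_kz_k}\,dz.
$$

This has the stated form with $p=\mathbb P\big(\sum_kE_k/(\vartheta\gamma_k)\le1\big)$, where the $E_k$ are independent standard exponentials. Finally $1-p\le\mathbb P(\sum_kE_k>4n)\le2^me^{-2n}\le e^{-n}$. ∎

### B.3 Proof of Proposition 4.1

**Construction.** Set

$$
\zeta=\eta/100,\qquad A=1000/\eta^2,\qquad \rho=A\sqrt n,\qquad I=[2/3,\,2/\eta].
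$$

Take the lists of Lemma B.3 with $a_0=1-\eta/2$ and $a_1=1-\eta/4$. Draw $s\in I$ with density proportional to

$$
s^{-8n/3}\big(s^2-\tfrac14\big)^n.
$$

Its logarithmic derivative is $2n(1-s^2)/\big(3s(s^2-\frac14)\big)$. The density is thus proportional to the $n$-th power of a fixed continuous function with unique maximum at $s=1$. Hence $\mathbb P(|s-1|>\zeta)$ is negligible.

Identify the Hermitian matrices of size $m+1$ with $\mathbb R^{(m+1)^2}$ through the inner product $\mathrm{tr}(YY')$. Independently of $s$, draw independent uniform unit vectors $u_i^\pm$ and a uniform word $w\in\mathcal C_\omega$. The signal of $q^\omega$ is

$$
S=\Big(\big(\rho(s\pm\tfrac12)\,u_i^\pm u_i^{\pm*}\big)_{i\le N,\,\pm},\ \ s\,w\Big).
$$

It satisfies $\|S\|\le R:=C_1\sqrt{Nn}$, and its dimension is $2N(m+1)^2+n\le9mn$. Appending pure noise coordinates changes no ratio, posterior or total variation distance, so we ignore them. Define $q^\circ$ in the same way using the whole cube.

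**Step 1: typical samples.** A sample at level $t$ is $x=((Y_i^\pm),y)$. Writing $a=ts$,

$$
Y_i^\pm=\vartheta_\pm u_i^\pm u_i^{\pm*}+G_i^\pm,\qquad \vartheta_\pm=\rho(a\pm t/2),\qquad y=aw+Z,
$$

where the $G_i^\pm$ are standard Gaussian matrices. Let $\lambda_i^\pm$ be the top eigenvalue of $Y_i^\pm$, and define

$$
\hat a(x)=\frac1{2N\rho}\sum_i(\lambda_i^++\lambda_i^-).
$$

For a unit vector $u$, the variable $u^*Gu$ is standard normal. A $1/4$-net of the sphere with at most $9^{2m+2}$ points gives

$$
\mathbb P(\|G\|_{\rm op}>10\sqrt n)\le2\cdot9^{4n}e^{-25n/2}\le e^{-n}.
$$

By Weyl's inequality, the following hold outside a negligible event, at every level and for every list:

$$
|\hat a-t|\le2\zeta,\qquad \|y\|\le4\sqrt n. \tag{3}
$$

If $t\ge\eta/4$, then $\vartheta_-\ge\rho\eta/24>21\sqrt n$. In that case every block also has top eigenvalue gap at least $\sqrt n$. Call $x$ *$t$-typical* if it satisfies (3) and has these gaps.

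**Step 2: factorization.** Let $x$ be $t$-typical, and let $\eta/4\le t'\le t$. We compute $q_{t'}^\omega(x)$, now writing $a=t's$ and $\vartheta_\pm=\rho(a\pm t'/2)$.

Given $s$, the likelihood ratio of a block against pure noise is $e^{-\vartheta^2/2}\,\mathbb E e^{\vartheta u^*Yu}$. That of $y$ is

$$
P_\omega(a,y)=e^{-a^2n/2}\frac1{|\mathcal C_\omega|}\sum_{w\in\mathcal C_\omega}e^{a\langle w,y\rangle}.
$$

Lemma B.4 applies to every block, for every $s\in I$. The powers of the spikes multiply to

$$
(\vartheta_+\vartheta_-)^{-n}=(\rho t')^{-2n}\big(s^2-\tfrac14\big)^{-n},
$$

which cancels the factor $(s^2-\frac14)^n$ of the prior. The exponents add to

$$
2N\rho^2a\hat a-N\rho^2a^2+\frac{\rho t'}2\sum_i(\lambda_i^+-\lambda_i^-)-\frac{N\rho^2t'^2}4 .
$$

No term contains both $a$ and $t'$. Changing variables from $s$ to $a$ therefore gives

$$
q_{t'}^\omega(x)=F_{t'}(x)\int_{t'I}H_\omega(a,x)\,p_{t'}(a,x)\,da,\qquad
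H_\omega(a,x)=a^{-8n/3}e^{-N\rho^2(a-\hat a)^2}P_\omega(a,y). \tag{4}
$$

Here $F_{t'}>0$ and $p_{t'}\in[1-2Ne^{-n},1]$ do not depend on $\omega$, and $H_\omega$ does not depend on the level. The formula also holds for $\omega=\circ$.

**Step 3: localization.** Let $I^*=[\eta/6,2/\eta]$ and $W=[\hat a-\zeta,\hat a+\zeta]$. Both $t'I$ and $W$ lie in $I^*$. The left endpoint of $t'I$ lies below $W$, because $2t'/3\le t-3\zeta$.

On $I^*$, the function $\log(a^{-8n/3}P_\omega)$ has Lipschitz constant at most $16n/\eta+2n/\eta+4n\le20n/\eta$. It therefore varies by at most $40n/\eta^2$, whereas $N\rho^2\zeta^2\ge100n/\eta^2$. So $H_\omega(a)\le e^{-n}H_\omega(\hat a)$ on $I^*\setminus W$. For $|a-\hat a|\le1/(An)$ we have $H_\omega(a)\ge e^{-2}H_\omega(\hat a)$. For large $n$ it follows that

$$
\int_{I^*\setminus W}H_\omega\,da\le e^{-n/2}\int_WH_\omega\,da. \tag{5}
$$

**Step 4: pairs with $\eta\le t'\le t$.** The right endpoint of $t'I$ is at least $2$, so $W\subset t'I$ for $t$-typical $x$. By (4) and (5), $q_{t'}^\omega(x)$ equals $F_{t'}(x)\int_WH_\omega$ up to a negligible relative error. The same holds at level $t$.

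Thus $g_{t'}(x)$ and $g_t(x)$ are both negligibly close in $\ell_1$ to the normalization of $(\int_WH_\omega)_\omega$. By Step 1, $\mathbb E_{\bar q_t}\|g_t-g_{t'}\|_1$ is negligible.

**Step 5: pairs with $0\le t'\le t\le1-\eta$.** Let $\mu(da\mid x)$ be the posterior of $a=t's$ under $q_{t'}^\circ$. Then

$$
\frac{q_{t'}^\omega(x)}{q_{t'}^\circ(x)}=\int\Lambda_\omega(ay)\,\mu(da\mid x).
$$

Both $\mu$ and $q_t^\circ$ are invariant under sign changes of $y$. Averaging over signs and using the monotonicity of $\Phi_\omega$ gives

$$
\mathbb E_{q_t^\circ}\Big|\frac{q_{t'}^\omega}{q_{t'}^\circ}-1\Big|
\le\mathbb E_{q_t^\circ}\Phi_\omega(a_0y)+2\,\mathbb E_{q_t^\circ}\,\mu(a>a_0\mid x). \tag{6}
$$

The first term is negligible by Lemma B.3, since $ts\le a_0$ whenever $s\le1+\zeta$.

The second term vanishes if $t'I$ has no point above $a_0$. This includes every $t'<\eta/4$. Otherwise, let $x$ be $t$-typical. Then $W$ lies below $a_0$, so $W\subset t'I$ by Step 3. The posterior density is proportional to $H_\circ\,p_{t'}$ on $t'I$, so (5) gives $\mu(a>a_0\mid x)\le2e^{-n/2}$. Hence (6) is negligible.

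Let $g^{\rm u}$ be the uniform probability vector. Since $g_{t'}$ is the normalization of $\big(q_{t'}^\omega/(Lq_{t'}^\circ)\big)_\omega$,

$$
\|g_{t'}-g^{\rm u}\|_1\le\frac2L\sum_\omega\Big|\frac{q_{t'}^\omega}{q_{t'}^\circ}-1\Big|.
$$

This has negligible mean under $q_t^\circ$. The case $t'=t$ gives the same for $g_t$, and shows that $\|\bar q_t-q_t^\circ\|_1$ is negligible. So $\mathbb E_{\bar q_t}\|g_t-g_{t'}\|_1$ is negligible.

**Step 6: proof of (b).** Steps 4 and 5 give a negligible $\tau_0$ with $\mathbb E_{\bar q_t}\|g_t-g_{t'}\|_1\le\tau_0^2$ for every pair that is not a jump. It remains to handle short stages.

The posterior of $(\omega,S)$ is the prior tilted by $e^{\xi}$, where $\xi=t\langle S,x\rangle-t^2\|S\|^2/2$. Both $|\partial_t\xi|$ and $|\partial_t^2\xi|$ are at most $K(x)=1+R\|x\|+R^2$. Differentiating the normalized tilt gives

$$
\|\partial_tg_t\|_1\le K,\qquad \|\partial_t^2g_t\|_1\le3K^2.
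$$

The first three moments of $K$ are polynomial in $n$ at every level.

Let $Q=\|g_t-g_{t'}\|_1/(t-t')$, so that $Q\le K$. If $t-t'\ge\tau_0$, then $\mathbb E_{\bar q_t}Q\le\tau_0$.

Otherwise put $t^+=\max(t,\tau_0)$, and let $Q_0\le K$ be the same quotient for the pair $(t^+-\tau_0,t^+)$. This pair is not a jump, and its interval contains $[t',t]$. Hence $Q\le Q_0+3K^2\tau_0$. By Lemma B.2 and Cauchy–Schwarz,

$$
\mathbb E_{\bar q_t}Q_0\le\tau_0+\Big(\big(e^{\tau_0^2R^2}-1\big)\,\mathbb E_{\bar q_{t^+}}K^2\Big)^{1/2}.
$$

In both cases $\mathbb E_{\bar q_t}Q$ is negligible. So is $\mathbb EQ^2\le(\mathbb EQ\cdot\mathbb EK^3)^{1/2}$.

**Step 7: proof of (a) and (c).** Let $B_\omega$ be the set where some word of $\mathcal C_\omega$ has a strictly larger inner product with $y$ than all words of the other lists. These sets are disjoint. Since $s\ge a_1$ outside a negligible event, Lemma B.3 gives (a).

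For a jump, the test $\hat a>1/2$ separates the two levels with negligible error, by (3).

Finally, $\mathrm{tr}\,Y_1^+=t\rho(s+\frac12)+\mathcal N(0,m+1)$, and $\rho(s+\frac12)\in[\rho,3\rho/\eta]$. Clip this statistic to $[-4\rho/\eta,4\rho/\eta]$. It is unclipped with probability at least $1/2$, so its mean has derivative at least $\rho/2$ in $t$. Therefore $(8\rho/\eta)\,\mathrm{TV}(\bar q_t,\bar q_{t'})\ge\rho(t-t')/2$.

Taking $c_1$ small enough completes the proof. ∎

### B.4 Proofs of Theorems 3.2 and 3.1

**Choice of sizes.** Put $d'=d/9$, $P=R^2/C_1^2$ and $k_0=\min\{d',P,(d'P)^{1/3}\}$. Take

$$
N=\lfloor\min(k_0,P/k_0)\rfloor,\qquad m=\lfloor\min(k_0/N,\,d'/k_0)\rfloor .
$$

For $k_0\ge1$, both are at least $1$. Also $n\le k_0$, $Nn\le P$ and $mn\le d'$. Using $\lfloor z\rfloor\ge z/2$ twice gives $n\ge k_0/4$. After padding with noise coordinates, Proposition 4.1 therefore applies within $\mathcal Q(d,R)$, with $\log(1/\delta)=\Omega(\kappa)$.

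**Proof of Theorem 3.2.** Take $L=\lceil\delta^{-1/30}\rceil$. Choose $c$ small enough that (A) forces $M\le\delta^{-1/2}$ whenever some stage is a jump.

Consider a stage $(t',t)$, and put $\tau=t-t'$ and $\Gamma=\|g_t-g_{t'}\|_1\le2$. We have

$$
\log r^\theta=\log\frac{\bar q_t}{\bar q_{t'}}+\log\frac{\langle\theta,g_t\rangle}{\langle\theta,g_{t'}\rangle},
$$

and both inner products lie in $[L^{-2},1]$. With $D=\log(r^\theta/r^{\theta^*})$, it follows that

$$
|D|\le2L^2\Gamma,\qquad e^{|D|}\le L^4,\qquad \|\nabla_\theta\log r^\theta\|_1\le2L^4\Gamma .
$$

Moreover $h\le L\min(\bar q_t,M\bar q_{t'})$. By (1),

$$
\varepsilon_M(r^\theta)\le2L^9\int\min(\bar q_t,M\bar q_{t'})\,\Gamma^2. \tag{7}
$$

If the stage is not a jump, (b) bounds the integral by $\delta\tau^2$, for every $M\le\infty$. If it is a jump, then $\tau>1/2$, and (c) bounds the integral by $4M\delta\le16\sqrt\delta\,\tau^2$. Dividing by $\tau$ and summing over stages gives

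$$
\mathcal E_M\le32L^9\sqrt\delta=O(\delta^{1/5}).
$$

In the empirical gradient, $\nabla_\theta\log r^\theta$ has weight $M/(M+r^\theta)$ on positives and $-Mr^\theta/(M+r^\theta)$ on negatives. At $\theta^*$, multiplying by $q_+$ and $q_-$ turns these weights into $h$ and $-h$. Changing $\theta$ changes them by a factor of at most $L^4$. Hence

$$
\mathbb E\sup_\theta\|\nabla_\theta\widehat{\mathcal L}_{M,j}\|_1\le4L^9\int\min(\bar q_t,M\bar q_{t'})\,\Gamma\le8L^9\sqrt\delta .
$$

Separation follows from (a). ∎

**Proof of Theorem 3.1.** For part 3, let $\theta$ and $\theta^*$ put weight at least $1-1/L$ on two different labels. Their total variation distance is at least $1-4/L\ge1/2$. The ratios $\mathbf r^\theta$ have zero excess loss for $q^\theta$, and at most $e^{-c\kappa}$ for $q^{\theta^*}$.

For parts 1 and 2, suppose that $\mathbf r$ has total excess loss at most $\varepsilon$ for both $q$ and $q'$, and that $\mathrm{TV}(q,q')\ge1/2$.

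*Part 1.* Let $D_j$ and $D_j'$ be the log-ratio errors for $q$ and $q'$. Lemma B.2 gives $\int q^2/h\le2e^{4R^2}$ for the weight $h$ of any stage of either path. By (1) and Cauchy–Schwarz,

$$
\mathbb E_q\min(1,|D_j|)\le\big(6e^{4R^2}\varepsilon_j\big)^{1/2},
$$

and likewise for $D_j'$. Cauchy–Schwarz also gives $\sum_j\sqrt{\varepsilon_j}\le\sqrt\varepsilon$. Since $\log(q'/q)=\sum_j(D_j-D_j')$,

$$
\tfrac12\le\mathbb E_q(1-q'/q)_+\le\mathbb E_q\min\big(1,|\log(q'/q)|\big)\le2\big(6e^{4R^2}\varepsilon\big)^{1/2}.
$$

*Part 2.* Let $E=\{\max(q,q')>Mq_0\}$. Lemma B.2 and Markov's inequality give $q_0(E)\le2e^{R^2}/M^2$. By Cauchy–Schwarz, $q(E)$ and $q'(E)$ are at most $\sqrt2\,e^{R^2}/M\le1/4$.

Applying (2) to both distributions gives $\int_{E^c}(\sqrt q-\sqrt{q'})^2\le16\varepsilon$. Thus $\frac12\le\mathrm{TV}(q,q')\le4\sqrt\varepsilon+\frac14$. ∎

### B.5 Proof of Theorem 3.3

Apply Proposition 4.1 with $L=2$ and the sizes above. The true distribution is $\bar q$, and the Fisher information is $\int(q^1-q^2)^2/\bar q\ge\|q^1-q^2\|_1^2\ge1$.

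Fix a stage $j$, and let $\psi=\partial_\theta\log r^\theta$ at $\theta=1/2$. Then $|\psi|\le2\Gamma$. Direct differentiation shows that the expected second derivative of the stage objective is $-\mathsf H_j$, where $\mathsf H_j=\int h\psi^2$. The variance of its first derivative is

$$
v_j=\frac{\mathrm{Var}_{q_+}(h\psi/q_+)}{k_j^+}+\frac{\mathrm{Var}_{q_-}(h\psi/q_-)}{k_j^-}.
$$

Suppose that $\psi=\psi_++\psi_-$ with $\mathbb E_{q_\pm}\psi_\pm=0$. Then $\mathsf H_j=\sum_\pm\mathrm{Cov}_{q_\pm}(h\psi/q_\pm,\psi_\pm)$, so

$$
\mathsf H_j^2\le v_j\,(k_j^++k_j^-)\big(\mathbb E_{q_+}\psi_+^2+\mathbb E_{q_-}\psi_-^2\big). \tag{8}
$$

We construct such a decomposition. Let $B=\{q_+>q_-\}$, $\mathsf T=\mathrm{TV}(q_+,q_-)$ and $\mathsf U=\int\min(q_+,q_-)\psi^2$. The numbers $e_+=\mathbb E_{q_+}\psi1_{B^c}$ and $e_-=\mathbb E_{q_-}\psi1_B$ have absolute value at most $\sqrt{\mathsf U}$. Set

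$$
\chi=e_--\frac{e_++e_-}{\mathsf T}\big(1_B-q_-(B)\big),\qquad \psi_+=\psi1_{B^c}+\chi,\qquad \psi_-=\psi1_B-\chi .
$$

Both means vanish, and $|\chi|\le3\sqrt{\mathsf U}/\mathsf T$. The last factor of (8) is therefore at most $38\,\mathsf U/\mathsf T^2$.

By (b) and (c), every stage has $\mathsf U\le64\delta\tau^2$ and $\mathsf T\ge\eta\tau/16$. So that factor is at most $C\delta$, with $C$ depending only on $\eta$. Cauchy–Schwarz over the stages gives

$$
\Big(\sum_j\beta_j\mathsf H_j\Big)^2\le C\delta k\sum_j\beta_j^2v_j,
$$

that is, $\mathsf V\ge1/(C\delta k)$. ∎

### B.6 Proof of Theorem 3.4

Here all constants are absolute. The data are again $S+Z$, so each corruption has the law of $\alpha S+\sigma Z$ with $0\le\alpha\le\sigma$ and $\sigma>0$. We now randomize a variance as well as a scale. The goal is a single map $g$ such that

$$
\mathbb E_{\bar q_{\alpha,\sigma}}\|g_{\alpha,\sigma}-g\|_1\le\delta\quad\text{for all }(\alpha,\sigma), \tag{9}
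$$

where $g_{\alpha,\sigma}$ is the label posterior and $\delta$ is negligible.

**Construction.** Let $\rho=A\sqrt n$ for a large constant $A$, and let $\zeta=10^{-6}$. Start with $(s,v)$ uniform on $[0.9,1.1]^2$. Independently, let the $z_i$ be independent standard normals conditioned on $|z_i|\le\sqrt n$, and write $\varsigma=\mathbb Ez_i^2$.

For each of the four choices $V_i^2\in\{2\rho^2,3\rho^2\}$ and $e_i\in\{\pm1\}$, take $n^3$ indices $i$. With $U_i,V_i>0$, set

$$
U_i^2=V_i^2+\varsigma+e_i\rho^2,\qquad b_i=sV_i+\sqrt v\,z_i .
$$

For large $A$ we have $b_i>0$ and $e_i(U_i^2-b_i^2)\in[0.3\rho^2,1.7\rho^2]$. Tilt the joint law of $(s,v,z)$ by $\prod_i|U_i^2-b_i^2|$.

Each index contributes two $2\times2$ blocks, with independent uniform directions and spikes $|U_i\pm b_i|/\sqrt2\ge\rho/25$. The remaining $2n+1$ signal coordinates are

$$
s\,(w,\sqrt n,0_n)+\sqrt v\,Z'',
$$

where $Z''$ is standard Gaussian and $w$ is uniform in $\mathcal C_\omega$. The lists come from Lemma B.3 with $a_0=1/20$ and $a_1=1/2$.

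The dimension is $32n^3+2n+1$ and the second moment is $O(n^4)$. In the data, the code has relative amplitude $s/\sqrt{v+1}>1/2$, which gives the separation.

**Concentration.** The marginal density of $(s,v)$ is proportional to

$$
\prod_{V^2\in\{2\rho^2,3\rho^2\}}\big(1-\xi_V^2/\rho^4\big)^{n^3},\qquad \xi_V=(s^2-1)V^2+\varsigma(v-1).
$$

If both $|\xi_V|\le\zeta/10$, solving the two linear equations gives $|s-1|\le\zeta$ and $|v-1|\le\zeta$. Otherwise the product is at most $\exp(-n\zeta^2/(100A^4))$. Within distance $n^{-3}$ of $(1,1)$ it is at least $1/2$. So $|s-1|,|v-1|\le\zeta$ outside a negligible event.

**Two good events.** Write $s'=\alpha s$ and $v'=\alpha^2v+\sigma^2$. Define three statistics of the observation:

- $\hat b_i=(\lambda_i^+-e_i\lambda_i^-)/\sqrt2$;
- $\hat s$, the coordinate following the codeword, divided by $\sqrt n$;
- $\hat v$, the mean square of the last $n$ coordinates.

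Let $E_0$ be the event

$$
|\hat s-s'|\le\zeta\sqrt{v'},\qquad |\hat v-v'|\le\zeta v',\qquad |\hat b_i-s'V_i|\le\tfrac12\sqrt{v'n}\ \ \text{for all }i. \tag{10}
$$

As a condition on $(s',v',x)$, it does not involve $(\alpha,\sigma)$. The first two inequalities fail with negligible probability, by Gaussian concentration.

For the third, note that given $(s,v)$, each $z_i$ has density at most six times its untilted density. So outside a negligible event, all $|z_i|\le\sqrt n/4$ and all $\|G_i^\pm\|_{\rm op}\le\sqrt n/6$. Weyl's inequality then gives the third inequality.

Assume now that $\alpha/\sigma\ge1/100$. Let $E_1$ be the set of $x$ with two properties: all top eigenvalue gaps are at least $\sigma\sqrt n$, and every solution $(s',v')$ of the first two inequalities of (10) comes from a point of $[0.9,1.1]^2$.

The gaps hold outside a negligible event when $A$ is large. On $E_0$, any other solution differs from the true one by at most $3\zeta\sqrt{v'}\le0.001\alpha$ in $s'$ and $3\zeta v'\le0.04\alpha^2$ in $v'$. Together with the concentration of $(s,v)$, this shows that $E_1$ fails with negligible probability.

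**Factorization.** On $E_1$, Lemma B.4 applies to each block divided by $\sigma$. Let $\phi_v$ denote the $\mathcal N(0,v)$ density. As a function of $b_i$, the likelihood of pair $i$ is proportional to

$$
|U_i^2-b_i^2|^{-1}\,\phi_{\sigma^2}(\hat b_i-\alpha b_i),
$$

up to a negligible relative error. The first factor cancels the tilt.

Integrating the second factor over an untruncated $z_i$ gives $\phi_{v'}(\hat b_i-s'V_i)$. On $E_0$, the conditional law of that $z_i$ is normal, with variance at most $1$ and mean at most $\sqrt n/2$ in absolute value. The truncation therefore causes only a negligible relative error.

The law of the remaining coordinates depends only on $(s',v',\omega)$, and the untilted prior of $(s',v')$ is flat. So on $E_0\cap E_1$, the joint density of $(s',v',\omega,x)$ equals

$$
F_{\alpha,\sigma}(x)\,H_\omega(s',v',x)
$$

up to a negligible relative error, with $H_\omega$ free of $(\alpha,\sigma)$.

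Let $\tilde g(x)$ be the normalization of $\big(\int1_{E_0}H_\omega\,ds'dv'\big)_\omega$, or $g^{\rm u}$ if this vector vanishes. Conditioning on $E_0\cap E_1$ changes the label posterior, in mean $\ell_1$ distance, by at most twice the probability of the complement. Hence $\mathbb E\|g_{\alpha,\sigma}-\tilde g\|_1$ is negligible when $\alpha/\sigma\ge1/100$.

**Low levels.** If $\alpha/\sigma\le1/22$, then $s'/\sqrt{v'}\le1/20$. Given $(s,v)$, the code coordinates are independent of the others. Lemma B.3 then shows that $\mathbb E\|g_{\alpha,\sigma}-g^{\rm u}\|_1$ is negligible.

Define $g=\tilde g$ where $\hat s\ge0.02\sqrt{\hat v}$, and $g=g^{\rm u}$ elsewhere. There are three cases.

- If $\alpha/\sigma>1/22$, then $s'/\sqrt{v'}\ge0.04$, so $g=\tilde g$ on $E_0$.
- If $\alpha/\sigma<1/100$, then $s'/\sqrt{v'}\le0.011$, so $g=g^{\rm u}$ on $E_0$.
- In between, both approximations are valid.

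This proves (9).

**The loss bound.** For any two corruptions, (9) gives $\int\min(\bar q_+,\bar q_-)\,\Gamma\le2\delta$. The derivation of (7) did not use the path, so $\varepsilon_M(r^\theta)\le8L^9M\delta$. Take $L=\lceil\delta^{-1/30}\rceil$, $M\le\delta^{-1/2}$ and $n=\lfloor(d/35)^{1/3}\rfloor$, and pad with noise coordinates. ∎
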